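# How Much Community Structure the Metric Backbone Preserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *metric backbone* of a weighted graph keeps the edges that lie on shortest paths. In a weighted stochastic block model, it is known to reveal all but an $O(1/\log n)$ fraction of the community labels. However, the backbone chooses its own number of edges, and hubs may make this number small. We ask how accurately any method can recover communities from the backbone, and we answer this question for degree-corrected block models. In our setting the original graph always allows exact recovery, and its backbone never does. The optimal fraction of errors is $\exp(-(I+o(1))d_n)$ when $d_n\to\infty$, where $I<1$ is a Chernoff-type divergence and $d_n\le\log n$ is an explicit integral of the degree sequence. When $d_n$ is bounded, as it is for power laws of exponent below three, a positive fraction of errors is unavoidable. We also determine how many sampled shortest-path trees are needed for the error to vanish. Below exponent three, no method applied to $o(n)$ trees beats a trivial guess.

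## 1 Introduction

*Graph sparsification* replaces a network by a subgraph on which computations are cheaper. When the edges carry costs, a natural choice is the *metric backbone*, which discards an edge whenever a cheaper path joins its endpoints. It needs no tuning, and experiments on contact networks suggest that it leaves the communities intact [5].

Dreveton, Chucri, Grossglauser and Thiran [7] gave these experiments a theoretical basis. They proved that spectral clustering on the backbone of a weighted stochastic block model (wSBM) mislabels an $O(1/\log n)$ fraction of the vertices. They also obtained good empirical results from a cheaper substitute, the union of $2\log n$ shortest-path trees with random roots.

Having no parameter to tune also means having no control over how many edges survive. However dense a wSBM is, its backbone has average degree of order $\log n$, which is the scale at which exact recovery is decided. Real networks also contain hubs, whose shortcuts make further edges redundant. The backbone could therefore keep the right proportions of edges and still keep too few. This leads to our question: *how accurately can any method recover the communities from the backbone, and how does the answer depend on the degrees?*

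We answer it for the degree-corrected wSBM. The degrees enter through a single number $d_n$, and the optimal error decays exponentially in $d_n$. In the model of [7], this replaces $O(1/\log n)$ by the optimal rate $n^{-I+o(1)}$. Because $I<1$ for every choice of parameters, the backbone always loses exact recovery. With hubs, the error vanishes if and only if $d_n\to\infty$, which fails for power-law exponents between two and three. A similar criterion governs sampled trees, where a third regime appears in which the communities disappear altogether.

Section 2 presents the model and the results, Section 3 relates them to the literature, and Section 4 concludes. All proofs are in the appendices.

**Notations.** We write whp for events whose probability tends to one, and $x_+=\max(x,0)$. The extreme entries of a vector or matrix $K$ are $K_{\min}$ and $K_{\max}$. The symbol $\lesssim$ hides a constant that does not depend on $n$ or on the vertices involved. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We denote by $\|Y\|_{\infty\to1}$ the maximum of $\sum Y_{uv}x_uy_v$ over signs $x_u,y_v$, and by $\|Y\|_{\rm sdp}$ the maximum of $\sum Y_{uv}\langle x_u,y_v\rangle$ over unit vectors. Grothendieck's inequality gives $\|Y\|_{\infty\to1}\le\|Y\|_{\rm sdp}\le2\|Y\|_{\infty\to1}$.

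## 2 The Metric Backbone of Degree-Corrected Block Models

### 2.1 Definitions and Main Notations

Each vertex $u\in[n]$ has a deterministic *weight* $w_u\ge1$, which may depend on $n$, and a label $z_u\in[k]$, where $k\ge2$. The labels are independent with law $\pi$. Given the labels, two vertices $u$ and $v$ in blocks $a$ and $b$ are joined with probability $w_uw_vB_{ab}\rho_n$, and the edge receives a *cost* $c(u,v)\sim F_{ab}$. All these choices are independent, and $B$ and $F$ are symmetric. The resulting graph $G$ is a degree-corrected block model [13] with costs. The wSBM of [7] is the case $w\equiv1$.

**Assumption 1 (Scaling and costs).** The parameters $k,\pi,B,F$ are fixed, with $\pi_{\min},B_{\min}>0$, and $n\rho_n/\log n\to\infty$. Each $F_{ab}$ has a density on $[0,\infty)$ that is continuous at $0$, with value $\lambda_{ab}>0$ there.

**Assumption 2 (Blocks).** The matrix $T=(\lambda_{ab}B_{ab}\pi_b)_{a,b}$ has distinct rows, and all of them have the same sum $\tau$.

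The recovery theorem of [7] also assumes equal row sums, and asks moreover that $T$ be invertible.

**Assumption 3 (Weights).** We have $w_{\max}^2B_{\max}\rho_n\le1$. The weights are uniformly integrable, that is, $\sup_n n^{-1}\sum_uw_u1\{w_u>A\}\to0$ as $A\to\infty$. For every $\epsilon>0$, $\liminf_n n^{-1}|\{u:w_u\le1+\epsilon\}|>0$.

The first condition ensures valid edge probabilities, and the last makes $1$ the effective minimum weight. We do not bound the variance of the weights.

Write $w(S)=\sum_{u\in S}w_u$ and $\ell=w([n])$, so that $n\le\ell\lesssim n$. From now on, **all costs are multiplied by $\tau\rho_n\ell$**, which changes no shortest path. Let $C(u,v)$ be the cost of the shortest path from $u$ to $v$.

**Definition 1.** The *metric backbone* $G^{\rm mb}$, with edge set $E^{\rm mb}$, is the union of all shortest paths of $G$. For $1\le s\le n$, the *sampled backbone* $H_s$ is the union of the shortest-path trees of $s$ independent uniform roots $r_1,\dots,r_s$. Both graphs retain their costs.

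Let $P=T/\tau$, which is a stochastic matrix, and let $K_{ab}=P_{ab}/\pi_b$, which is symmetric. We measure the separation of the communities by
$$
I=\min_{a\ne a'}\ \max_{0\le\alpha\le1}\Big(1-\sum_bP_{ab}^{1-\alpha}P_{a'b}^{\alpha}\Big)\in(0,1).\tag{1}
$$
The degrees enter through
$$
m(x)=\frac1\ell\sum_uw_u\min(w_u,x),\qquad d_n(s)=2\int_{\sqrt{n/s}}^{\sqrt n}\frac{dx}{x\,m(x)},\qquad d_n=d_n(n).\tag{2}
$$
The function $m$ is concave and nondecreasing, with $m(x)=x$ on $[0,1]$. Hence $d_n(s)\le\log s$, with equality when $w\equiv1$.

### 2.2 Cost of Shortest Paths and Size of the Backbone

Our first result explains the meaning of $d_n$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold. If $d_n\to\infty$, then $C(u,v)=(1+o(1))d_n$ whp for two uniformly chosen vertices, and*
$$
\mathbb E|E^{\rm mb}|=(1+o(1))\,\ell d_n/2 .
$$
*If $d_n=O(1)$, then $\mathbb E|E^{\rm mb}|=O(n)$.*

The proof, in Appendix A, grows balls around $u$ and $v$. A ball of weight $x$ grows at relative rate about $m(x)$, and the two balls meet when their weights are about $\sqrt n$.

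### 2.3 Recovering Communities from the Metric Backbone

As in [7], $\mathrm{loss}(z,\hat z)$ is the fraction of mislabeled vertices, minimized over the permutations of $[k]$. Estimators may be randomized and may use the model parameters, including the weights.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and fix $\epsilon>0$.*

*(i) If $d_n\to\infty$, a polynomial-time algorithm that observes $G^{\rm mb}$ achieves whp*
$$\mathrm{loss}(z,\hat z)\le e^{-(I-\epsilon)d_n}.$$

*(ii) If $d_n\to\infty$, every estimator based on $G^{\rm mb}$ satisfies whp*
$$\mathrm{loss}(z,\hat z)\ge e^{-(I+\epsilon)d_n}.$$

*(iii) If $d_n=O(1)$, every estimator based on $G^{\rm mb}$ satisfies*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\big(\mathrm{loss}(z,\hat z)\le\delta\big)=0.$$

We prove Theorem 1 in Appendices B.1 and B.2. Passing to subsequences shows that the loss can vanish if and only if $d_n\to\infty$, and that exact recovery from $G^{\rm mb}$ always fails whp. Sparsification is the cause of this failure, since $G$ itself allows exact recovery whp (Remark 1 in Appendix B.1).

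The main difficulty is that the edges of the backbone are dependent. We handle it through an exact likelihood, which exists because the backbone determines the costs below which a new edge would have been kept. A second difficulty is that a cheap edge to a hub can make most other edges of a vertex redundant. We show that this is too rare to alter the exponent.

**Example 1.** Take $w\equiv1$, $k$ equally likely blocks and a single cost distribution. Let $B_{ab}$ equal $p_0$ for $a=b$ and $q_0$ otherwise. The optimal loss is $n^{-I+o(1)}$ with
$$
I=\frac{(\sqrt{p_0}-\sqrt{q_0})^2}{p_0+(k-1)q_0}.
$$
For $k=2$ and $p_0=9q_0$, the best estimator mislabels $n^{0.6+o(1)}$ vertices, even when $G$ has order $n^2$ edges.

**Example 2.** Take a power law of exponent $\gamma>2$, namely $w_u=\min\{(n/u)^{1/(\gamma-1)},n^\beta\}$ with $0<\beta<1/2$, and let $\rho_n=n^{-2\beta}/B_{\max}$. For $\gamma>3$, $m(x)$ approaches $(\gamma-2)/(\gamma-3)$ as $x$ and $n$ grow. For $\gamma=3$, it grows like $\log\min(x,n^\beta)$. For $\gamma<3$, it has order $\min(x,n^\beta)^{3-\gamma}$. We obtain the following rates.

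| | $\gamma>3$ | $\gamma=3$ | $2<\gamma<3$ |
|---|---|---|---|
| $d_n$ | $\sim\frac{\gamma-3}{\gamma-2}\log n$ | $\sim2\log\log n$ | bounded |
| Optimal loss | $n^{-I\frac{\gamma-3}{\gamma-2}+o(1)}$ | $(\log n)^{-2I+o(1)}$ | bounded away from $0$ |

### 2.4 Recovering Communities from Sampled Shortest-Path Trees

The estimator now observes $H_s$ and its roots.

**Algorithm 1: Voting on the sampled backbone**

*Input:* $H_s$, its roots, a cost level $D$, and a weight cutoff $A$. *Output:* labels $\hat z$.

1. Let $Y$ be the $0$–$1$ adjacency matrix of the edges of $H_s$ with $c(u,v)\le D/(w_uw_v)$.
2. Let $\hat\Theta$ minimize $\|(\ell/D)Y-\Theta\|_{\rm sdp}$, up to an additive error of $1$, over matrices with entries in $[0,K_{\max}]$ and $\|\Theta\|_*\le kK_{\max}n$. This is a semidefinite program.
3. Obtain $\hat z$ from a constant-factor approximation of $k$-means on the rows of $\hat\Theta$. Number the clusters so as to minimize $\|\hat\Theta-(K_{\hat z_u\hat z_v})_{u,v}\|_F$.
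4. Call $u$ a *voter* of $v$ if $w_u\le A$, $c(u,v)\le D/w_v$, and $(v,u)$ is the first edge of the shortest path from $v$ to some root.
5. Repeat $\lceil\log_2n\rceil$ times, simultaneously for all $v$: replace $\hat z_v$ by a label $a$ maximizing the *score* $\sum_{u\text{ voter of }v}\log K_{a\hat z_u}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $d=d_n(s)$.*

*(i) Suppose that $d\to\infty$. For each small $\epsilon>0$, Algorithm 1 with $D=(1-\epsilon)d$ and a large enough constant $A$ achieves whp $\mathrm{loss}(z,\hat z)\le e^{-(I-5\epsilon)d}$.*

*(ii) If $d=O(1)$, every estimator based on $H_s$ and its roots satisfies the conclusion of Theorem 1(iii).*

*(iii) If $d\to0$, every such estimator satisfies whp $\mathrm{loss}(z,\hat z)\ge1-\pi_{\max}-o(1)$.*

The proof is in Appendix B. The loss in (iii) is that of placing every vertex in the largest community. In this regime, $H_s$ is a tree with $o(n)$ additional edges. The labels then behave like a Markov chain along that tree, which forgets its past.

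**Example 3.** In Example 2, the number of trees needed changes abruptly at $\gamma=3$.

- For $\gamma>3$, the loss can vanish if and only if $s\to\infty$.
- For $\gamma=3$, it can vanish if and only if $s=n^{1-o(1)}$. No method beats the trivial guess when $s=n^{o(1)}$.
- For $\gamma<3$, it never vanishes. No method beats the trivial guess when $s=o(n)$.

**Example 4.** Let $s=\lceil2\log n\rceil$, as in the experiments of [7], and let $\nu_n=\sum_uw_u^2/\ell$. Since $w_{\max}^2=o(n/\log n)$, we have $d_n(s)=(\log s)/\nu_n$ for large $n$. This approximation therefore allows a vanishing loss exactly when $\nu_n=o(\log\log n)$. It gives nothing beyond the trivial guess when $\nu_n\gg\log\log n$.

## 3 Comparison with Previous Work

### 3.1 Error Rates in Block Models

The closest result is [7, Theorem 2], which treats $w\equiv1$ and gives an upper bound of $O(1/\log n)$. Theorem 1 improves it to the optimal exponent and allows hubs. Our algorithm uses the model parameters, whereas the spectral algorithm of [7] needs only $k$. We know of no earlier lower bound for clustering from a metric backbone, and of no recovery guarantee for sampled trees. The bias that such trees induce on observed degrees is studied in [2].

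For independent edges, the quantity in (1) is the Chernoff–Hellinger divergence of Abbe and Sandon [1], and optimal exponential rates appear in [9, 21, 22]. Those results do not apply to a backbone, where the survival of one edge depends on all the costs. We borrow three ideas from this literature: initialization through Grothendieck's inequality [11], repeated local improvement controlled by the sparsity of small sets [21], and comparison with a Markov chain on a tree [17].

### 3.2 First-Passage Percolation in Graphs with Hubs

Growing balls to estimate passage times is classical [12]. The value $\frac12n\log n$ for the size of the backbone is known for complete graphs [20] and for a class of expanding graphs [8]. Passage times in inhomogeneous random graphs are treated in [14].

In configuration models with exponential costs, passage times are logarithmic above exponent three and bounded below it [4]; see [3] for other costs. The integral (2) is a finite-size version of the explosion test for branching processes [10]. Deijfen and van der Hofstad [6] proved that, below exponent three, one of two competing infections takes all but boundedly many vertices. This phenomenon underlies Theorem 2(iii), although Lemma 6 proves the form we need directly, for general weights. Finally, our likelihood formula is an instance of the theory of Poisson stopping sets [23].

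## 4 Conclusion

We have determined the optimal error exponent for clustering from the metric backbone, and the number of sampled trees needed for a vanishing error. The backbone preserves the communities well when the degrees are homogeneous, though never perfectly. Hubs weaken this guarantee and can remove it entirely for sampled trees. We have not treated unequal row sums of $T$, nor shown that the exponent in Theorem 2(i) is optimal for $s<n$.

## Appendix A. Proof of Proposition 1

### A.1 Poisson Representation and Likelihood

Choose $L_n$ with $\log n\ll L_n\ll n\rho_n$, and give absent edges infinite cost. By Assumption 1, the hazard rate of the rescaled cost $c(u,v)$ given $z$ is
$$
h_{uv}(c)=(1+o(1))\,w_uw_vK_{z_uz_v}/\ell,\tag{3}
$$
uniformly in $z,u,v$ and $c\le L_n$. Redefine it as $w_uw_vK_{z_uz_v}/\ell$ for $c>L_n$, so that (3) holds for all $c$.

This modification is harmless. In the complete graph with $\mathrm{Exp}(1)$ costs, the diameter exceeds $x\log n/n$ with probability $O(n^{3-x}\log^2n)$ for fixed $x>3$ ([12]; [18, Lemma 3.4]). Since $h\gtrsim1/n$, the modified graph has diameter at most $L_n$ with probability $1-O(n^{-3})$. On that event, the two models have the same shortest paths.

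We next place on each pair a Poisson process of parallel edges with intensity $h_{uv}(c)\,dc$, whose first point is $c(u,v)$. The *mass* of a set of possible edges is its measure under this intensity. We use the Mecke formula $\mathbb E\sum_{e\in\Xi}g(e,\Xi)=\int\mathbb Eg(e,\Xi\cup\{e\})h(e)\,de$ for a Poisson process $\Xi$, and its multivariate version [15, Chapter 4].

Since $w_{\max}^2=o(n/\log n)$, Chernoff's bound shows that, with probability $1-O(n^{-3})$, block $b$ has $(1+o(1))\pi_bn$ vertices and
$$
\sum_{u:z_u=b}w_u\min(w_u,x)=(1+o(1))\pi_b\,\ell\,m(x)\quad\text{for all }b\text{ and }x>0.\tag{4}
$$
Both sides are piecewise linear in $x$, so only $n$ values need checking. We condition on such a $z$, except when computing posterior probabilities or likelihood ratios. As $\sum_bK_{ab}\pi_b=1$, for any costs $c_u$,
$$
\sum_{u\ne v}h_{vu}(c_u)\min(w_u,x)=(1+o(1))\,w_vm(x).\tag{5}
$$
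This remains true after deleting one vertex. The notation $C'$ refers to distances in the graph $G-v$, and similarly for $W'_u$ and $t'_u$ below.

**Lemma 1.** *Fix a nonempty set of roots and $t\ge0$. Let $X_{uv}=\max\{t,\max_r|C(u,r)-C(v,r)|\}$, and let $H$ consist of the edges $(u,v,c)$ with $c\le X_{uv}$.*

*(a) The numbers $X_{uv}$ are functions of $H$. With respect to a measure that does not depend on $h$, the density of $H$ is*
$$
\prod_{(u,v,c)\in H}h_{uv}(c)\ \exp\Big(-\sum_{u<v}\int_0^{X_{uv}}h_{uv}\Big).
$$

*(b) We have $\mathbb E|H|=\mathbb E\sum_{u<v}\int_0^{X_{uv}}h_{uv}$.*

*(c) Given all distances from a vertex $r$, the parents in its shortest-path tree are independent. A vertex $u$ chooses a closer vertex $v$ with probability proportional to $h_{uv}(C(u,r)-C(v,r))$.*

We call $\int_0^{X_{uv}}h_{uv}$ the *exposure* of the pair. For $t=0$, the graph $H$ is the union of the shortest-path trees of the roots. When every vertex is a root, $X_{uv}=\max\{t,C(u,v)\}$.

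*Proof.* Every edge satisfies $c\ge|C(u,r)-C(v,r)|$, with equality exactly when it lies on a shortest path from $r$. Adding or deleting edges with $c>X_{uv}$ therefore changes no distance to a root. Thus a possible value of $H$ occurs exactly when its edges are present and the region $\{c\le X_{uv}\}$ contains no other edge. The multivariate Mecke formula gives (a).

An added edge enters $H$ exactly when its cost is at most the previous value of $X_{uv}$, which gives (b). For (c), take one root and $t=0$, and change variables from costs to distances. The Jacobian is one, and the exponential factor depends only on the distances. ∎

### A.2 Growth of Balls

Let $W_u(t)$ be the weight of the ball $\{v:C(u,v)\le t\}$, and let $t_u(M)=\inf\{t\ge0:W_u(t)\ge M\}$. As $t$ increases, an outside vertex $v$ joins the ball at rate $\sum_yh_{yv}(t-C(u,y))$, where $y$ ranges over the ball.

Put $\theta_0=1-K_{\min}/K_{\max}$ and fix $\theta\in(\theta_0,1)$. For each vertex $r$, define the radius $R_r$ by
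$$
\sum_uw_u\,e^{\theta(R_r-C(u,r))}=\ell.\tag{6}
$$

**Lemma 2.** *Fix a small $\epsilon>0$. For large $n$, uniformly in the vertices and in $0<M_1\le M_2\le\epsilon n$:*

*(a) $\displaystyle\mathbb E[t_u(M_2)-t_u(M_1)]\le(1+O(\epsilon))\int_{M_1}^{2M_2}\frac{dx}{x\,m(\epsilon\min(x,n/x))}$;*

*(b) $\mathbb E\int_0^{t_u(M_1)}W_u(t)\,dt\lesssim M_1$;*

*(c) $(C(u,r)-R_r)_+$ is tight.*

*Parts (a) and (b) also hold in $G-v$.*

*Proof.* (a) Let $y(x)=\epsilon\min(x,n/x)$, and let $\Phi$ be the primitive of $1/(xm(y(x)))$ that vanishes at $M_1$. Suppose that the ball has weight $W\in[M_1,M_2)$, and write $y=y(W)$. The vertices already in the ball contribute $O(w_vWy/n)$ to (5) at $x=y$, and $Wy/n\le\epsilon\min(1,y)\le\epsilon m(y)$. Hence the jumps of $W$, truncated at $y$, accumulate at rate at least $(1-O(\epsilon))Wm(y)$.

On $[W,W+y]$, concavity of $m$ gives $\Phi'\ge(1+\epsilon)^{-2}/(Wm(y))$. Therefore $\Phi(\min(W,2M_2))$ has drift at least $1-O(\epsilon)$, and optional stopping proves (a).

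(b) By (5) with $x=1$, the jump rate is at least $(1-O(\epsilon))W$ while $W\le\epsilon n$. At most $M_1$ jumps occur by time $t_u(M_1)$.

(c) Choose $\theta'\in(\theta,1)$, and take $\epsilon$ so small that the jump rate exceeds $\theta W/\theta'$ before $t^*=t_r(\epsilon n)$. On $[1,\infty)$, the function $\varphi(x)=\Gamma(x-\theta')/\Gamma(x)$ is decreasing, has order $x^{-\theta'}$, and satisfies $\varphi(x+1)=(1-\theta'/x)\varphi(x)$. Thus $e^{\theta t}\varphi(W_r(t))$, stopped at $t^*$, is a supermartingale.

If the $i$-th vertex is reached at time $t_i\le t^*$ and brings the weight to $W_i$, it follows that the conditional expectation of $e^{\theta(t^*-t_i)}$ is $O((n/W_i)^{\theta'})$. Moreover,
$$\sum_i(W_i-W_{i-1})(n/W_i)^{\theta'}\le\int_0^\ell(n/x)^{\theta'}dx\lesssim n.$$
Adding the vertices reached after $t^*$ gives $\mathbb E\sum_uw_ue^{\theta(t^*-C(u,r))}\lesssim n$. By (6), $\mathbb Ee^{\theta(t^*-R_r)}\lesssim1$. After $t^*$, any remaining vertex joins at a rate bounded away from zero, which proves (c). ∎

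**Lemma 3.** *Suppose that $d=d_n(s)\to\infty$. Put $\omega=\sqrt d$ and $N=\lceil\omega\sqrt{n/s}\rceil$. Let $\sigma_u$ be the radius at which the ball around $u$ first contains $N$ vertices. For independent uniform vertices $u$ and $r$, whp*
$$C(u,r)\ge\sigma_u+\sigma_r+d-o(d).$$

*Proof.* Put $M=\sqrt n/\omega$. Since $s\ge e^d$, we have $N\le M$ for large $n$. The function $x/m(x)$ is continuous, nondecreasing and unbounded, so we can choose $x_0$ with $x_0/m(x_0)=\omega N$. Then
$$\int_N^{x_0}\frac{dx}{xm(x)}\le\int_N^\infty\frac{\omega N}{x^2}dx=\omega,\qquad\text{and hence}\qquad\int_{x_0}^M\frac{dx}{xm(x)}\ge\frac d2-O(\omega).$$

Any $N$ vertices have weight $o(n)$. At each of the first $N$ jumps, a given vertex $v$ is therefore chosen with conditional probability $O(w_v/\ell)$. Consequently,
$$\mathbb E\min(W_u(\sigma_u),x_0)\lesssim Nm(x_0)=x_0/\omega.$$

Let $\eta=o(1)$ bound the relative error in (5), and let $x(t)$ solve $x'=(1+\eta)xm(x)$ with $x(0)=x_0$. By (5) and the inequality $1-e^{-w/x}\le\min(w,x)/x$, the process $1-\exp(-W_u(\sigma_u+t)/x(t))$ is a nonnegative supermartingale. Its initial mean is $O(1/\omega)$. By the maximal inequality, whp $W_u(\sigma_u+t)<x(t)$ for all $t\ge0$. Thus $t_u(M)\ge\sigma_u+d/2-o(d)$, and the same holds for $r$.

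View each edge as an interval of length equal to its cost. Let a fluid spread from $u$ until time $t_u(M)$. The wet vertices have weight at most $M+w_{\max}=o(\sqrt n)$, and whp do not include $r$. Now let a second fluid spread from $r$. By (3), it meets the first at rate $o(n^{-1/2})W_r(t)$. By Lemma 2(b), a meeting by time $t_r(M)$ has probability $o(1)$. Otherwise, $C(u,r)\ge t_u(M)+t_r(M)$. ∎

### A.3 End of the Proof

Lemma 2(a) gives $\mathbb Et_u(\sqrt n)\le(1+O(\epsilon))d_n/2+O(1/\epsilon)$. Reveal the balls around $u$ and $y$ until each has weight at least $\sqrt n$. If they intersect, $C(u,y)\le t_u(\sqrt n)+t_y(\sqrt n)$.

If they are disjoint, each cost between them is conditioned only to exceed the larger of the two remaining radii at its endpoints. The smallest excess has hazard rate $\gtrsim\sqrt n\sqrt n/\ell\gtrsim1$. Moreover, $C(u,y)$ is at most $t_u(\sqrt n)+t_y(\sqrt n)$ plus this excess. In all cases, uniformly over pairs and also in $G-v$,
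$$\mathbb EC(u,y)\le(1+O(\epsilon))d_n+O(1/\epsilon).$$
For bounded $d_n$, Lemma 1(b) now gives $\mathbb E|E^{\rm mb}|=O(n)$.

If $d_n\to\infty$, Lemma 3 with $s=n$ gives $C(u,y)\ge(1-o(1))d_n$ whp for a uniform pair. Together with the bound on the mean, this proves the first claim. By uniform integrability, the lower bound also holds for a pair sampled proportionally to the weights. Since $C'\ge C$, we obtain, uniformly in $v$,
$$
\sum_{u,y\ne v}\frac{w_uw_y}{\ell^2}\,\mathbb E|C'(u,y)-d_n|=o(d_n),\tag{7}
$$
and likewise for $C$. Lemma 1(b), (3) and (4) give $\mathbb E|E^{\rm mb}|=(1+o(1))\ell d_n/2$. ∎

## Appendix B. Proof of Theorems 1 and 2

An *out-edge* of $v$ is the first edge of the shortest path from $v$ to a root. Every edge of $H_s$ is an out-edge of at least one endpoint. Lemmas 4–6 are proved in Appendix B.4.

### B.1 Upper Bounds

It suffices to prove Theorem 2(i). Theorem 1(i) then follows by drawing $n$ roots and computing $H_n$ from $G^{\rm mb}$.

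**Overview of the proof.** We condition on $G-v$ and show that few cheap edges at $v$ are lost, with an exponential tail. A change of measure then bounds the probability that the voters of $v$ are misleading. Finally, the iterations reduce the number of errors to about twice the number of such vertices.

**(i) Removing one vertex.** Let $\mathcal E_v$ be the event that there exist numbers $R'_r$, indexed by the roots $r\ne v$, with the following two properties.

- For each such root, $\sum_{u\ne v}w_ue^{\theta(R'_r-C'(u,r))}\le\ell$.
- Every $u\ne v$ outside a set of weight $\eta_nn$ has a root $r(u)\ne v$ with $C'(u,r(u))\le R'_{r(u)}-D$.

Here $\eta_n\to0$ slowly. The event $\mathcal E_v$ depends only on the roots and on $G-v$.

Whp all the events $\mathcal E_v$ hold simultaneously. Indeed, take $R'_r=R_r$, so that the first property follows from (6) and $C'\ge C$. Let $r(u)$ maximize $R_r-C(u,r)$ over the roots. By Lemma 4, the maximum is at least $D$ outside a set of weight $o(n)$. If the shortest path from such a $u$ to $r(u)$ contains $v$, then
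$$R_{r(v)}-C(u,r(v))\ge R_{r(u)}-C(v,r(u))-C(u,v)\ge D.$$
By (6) applied to $r(v)$, these vertices have total weight at most $\ell e^{-\theta D}=o(n)$. The other paths survive the deletion of $v$.

**(ii) Few cheap edges are lost.** Condition on the roots and on $G-v$, and suppose that $\mathcal E_v$ holds. The edges at $v$ form a Poisson process $\Xi$ of points $(u,c)$, and $C(v,r)=\min_\Xi(c+C'(u,r))$ for $r\ne v$. The out-edges are the points of $\Xi$ in
$$Z=\{(u,c):c+C'(u,r)\le C(v,r)\text{ for some root }r\ne v\}.$$
Let $L$ be the mass of $\{c\le D/w_v\}\setminus Z$, and put $\Delta_r=(R'_r-C(v,r))_+$.

For a nonexceptional $u$, the set $Z$ contains $(u,c)$ whenever $c\le D-\Delta_{r(u)}$. Since $w_v\ge1$, the remaining part of $[0,D/w_v]$ has length at most $\Delta_{r(u)}/w_v$. Thus
$$L\le o(D)+\sum_u\mu_u\Delta_{r(u)},\qquad\text{where }\mu_u=\sup_c\frac{h_{vu}(c)}{w_v}\text{ and }\sum_u\mu_u\le1+o(1).$$
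Let $\mathbb Q$ be any Poisson law for $\Xi$ with intensity $O(h)$. For $y\ge0$,
$$\mathbb Q(\Delta_r>y)\lesssim w_v\sum_{u\ne v}\frac{w_u}\ell\big(R'_r-C'(u,r)-y\big)_+\lesssim w_ve^{-\theta y}.$$
Since $\theta_0<\theta$, Jensen's inequality gives
$$
\mathbb EL\le o(D)+O(w_v),\qquad\mathbb E_{\mathbb Q}e^{\theta_0L}\le w_ve^{o(D)}.\tag{8}
$$

**(iii) Few vertices have misleading voters.** Call $v$ *safe* if, when its voters carry their true labels, the score of $a=z_v$ exceeds every other score by at least $\epsilon D$. Fix $a'\ne a$, and let $\alpha$ attain the maximum in (1) for this pair. Define $\phi(u,c)=(K_{a'z_u}/K_{az_u})^\alpha$ if $w_u\le A$ and $c\le D/w_v$, and $\phi=1$ otherwise.

By (3), (4) and uniform integrability, $\int(1-\phi)h\ge(I-\epsilon)D$ for large $A$. Since $1-\phi\le\theta_0$,
$$\int_Z(1-\phi)h\ge(I-\epsilon)D-\theta_0L.$$

Let $\mathbb Q$ have intensity $\phi h$. The out-edges determine $Z$, and they are unaffected by adding or deleting points outside $Z$. As in Lemma 1(a), their density is $(\prod h)e^{-\int_Zh}$ under $\mathbb P$, and $(\prod\phi h)e^{-\int_Z\phi h}$ under $\mathbb Q$. By (8),
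$$\mathbb E\prod_{\text{out-edges}}\phi=\mathbb E_{\mathbb Q}\,e^{-\int_Z(1-\phi)h}\le w_ve^{-(I-\epsilon)D+o(D)}.$$
If the margin over $a'$ is less than $\epsilon D$, the product is at least $e^{-\epsilon D}$. We apply Markov's inequality, sum over $v$ and $a'$, and apply it again. Whp the number $n_0$ of unsafe vertices is at most $ne^{-(I-3\epsilon)D}$.

**(iv) Initialization.** Let $\Theta^*=(K_{z_uz_v})_{u,v}$, and let $Y^0$ indicate the pairs with $c(u,v)\le D/(w_uw_v)$. These indicators are independent, with means $(1+o(1))\Theta^*_{uv}D/\ell$. Bernstein's inequality and a union bound over the $4^n$ choices of signs give $\|Y^0-\mathbb EY^0\|_{\infty\to1}=O(n\sqrt D)$ whp.

By the Mecke formula, the expected number of points of $\Xi$ with $c\le D/w_v$ that are not out-edges is $\mathbb EL$. By (8), whp $Y$ and $Y^0$ differ in $o(nD)$ entries. Hence $\|(\ell/D)Y-\Theta^*\|_{\infty\to1}=o(n^2)$.

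The matrix $\Theta^*$ is feasible in step 2. By Grothendieck's inequality, $\Omega=\hat\Theta-\Theta^*$ satisfies $\|\Omega\|_{\infty\to1}=o(n^2)$. Its entries are bounded, so
$$\|\Omega\|^4\le\sum_{u,v}\Omega_{uv}(\Omega\Omega^T\Omega)_{uv}\lesssim n^2\|\Omega\|_{\infty\to1}=o(n^4),\qquad\|\Omega\|_F^2\le\|\Omega\|\,\|\Omega\|_*=o(n^2).$$
Replacing each row of $\hat\Theta$ by its $k$-means center thus gives a matrix within $o(n)$ of $\Theta^*$ in Frobenius norm. The $k$ distinct rows of $\Theta^*$ are at mutual distance $\gtrsim\sqrt n$, and each occurs $\gtrsim n$ times. The clusters therefore have $o(n)$ errors, as in [16, Lemma 5.3]. Their numbering is correct up to a permutation preserving $K$. Step 5 commutes with such permutations, so we may take it to be the identity.

**(v) Iterations.** The pairs eligible for voting are contained in a graph with independent edges of probability $O(D/n)$. Fix $\beta>0$. The probability that some $j$ vertices span more than $\beta Dj$ of its edges is at most $[(en/j)(O(j/n))^{\beta D}]^j$. Summing over $j$, there is $\delta>0$ such that whp no set of size $j\le\delta n$ does so.

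Let $S_i$ be the set of errors after $i$ rounds, and suppose that $|S_i|\le\delta n/3$. A safe vertex in $S_{i+1}$ has $\gtrsim\epsilon D$ voters in $S_i$. If $S_i\ne\emptyset$ and there were $j=\lceil|S_i|/2\rceil$ such vertices, then together with $S_i$ they would form a set of at most $3j$ vertices spanning $\gtrsim\epsilon Dj$ edges. This is impossible for small $\beta$.

Hence $|S_{i+1}|\le n_0+|S_i|/2$. By induction, the final number of errors is at most $2n_0+1$. As $d\le\log n$, this is at most $ne^{-(I-5\epsilon)d}$. ∎

**Remark 1.** Run Algorithm 1 on all edges of $G$, without the shortest-path condition in step 4, and let $D$ be a large multiple of $\log n$. The same proof applies with $L=0$. It gives $n_0=0$ whp, and hence exact recovery from $G$.

### B.2 Lower Bounds

Given an observation, call $v$ *$\beta$-flippable* if some change of $z_v$ alone multiplies the posterior probability of $z$ by at least $\beta$. By Lemma 5, it suffices to find many such vertices.

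*Proof of Theorem 1(ii).* Write $d=d_n$, and assume that $I+4\epsilon<1$. We give the estimator the graph $H$ of Lemma 1, with every vertex a root and $t=d$. This graph determines $G^{\rm mb}$.

Let $a,a',\alpha$ attain (1), and put $q_b=P_{ab}^{1-\alpha}P_{a'b}^\alpha$. The maximizer $\alpha$ is interior, so
$$
\sum_bq_b=1-I,\qquad\sum_bq_b\log\frac{K_{a'b}}{K_{ab}}=0,\qquad\sum_bq_b\log\frac{q_b}{P_{ab}}=0.\tag{9}
$$
Call $v$ a *candidate* if $z_v=a$ and $w_v\le1+\epsilon$. Whp there are $\gtrsim n$ candidates. Let $\mathcal A_v$ be the event that, for every $b$, exactly $\lfloor q_bd\rfloor$ edges of cost at most $d$ join $v$ to block $b$. These counts are independent Poisson variables with means $(1+o(1))w_vP_{ab}d$. By Stirling's formula and (9),
$$\mathbb P(\mathcal A_v)\ge e^{-(I+\epsilon+o(1))d}.$$

For two candidates $u$ and $v$, the events are independent given the number $j$ of such edges between them. This number is Poisson with mean $O(d/n)$, and $\mathbb P(\mathcal A_v\mid j)\le O(1)^j\,\mathbb P(\mathcal A_v\mid0)$. Thus $\mathbb P(\mathcal A_u\cap\mathcal A_v)\le(1+o(1))\mathbb P(\mathcal A_u)\mathbb P(\mathcal A_v)$. The expected number of candidates satisfying $\mathcal A_v$ diverges, because $d\le\log n$. By Chebyshev's inequality, their number is whp asymptotic to its mean.

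Condition on $\mathcal A_v$. This affects neither $G-v$ nor the edges at $v$ of cost above $d$. The cheapest edge $(U,c_1)$ from $v$ to block $1$ satisfies $\mathbb Ec_1=O(1)$ and $\mathbb P(U=u)\lesssim w_u/\ell$. Furthermore,
$$d\le X_{vu}\le\max\{d,\ c_1+C'(U,u)\}.$$
By (7), the region $\{(u,c):d<c\le c_1+C'(U,u)\}$ has expected mass $o(d)$, and so contains $o(d)$ edges in expectation. With conditional probability $1-o(1)$, both its mass and its number of edges are $o(d)$.

On this event, change $z_v$ from $a$ to $a'$ in Lemma 1(a). By (3) and (9), the product over the edges changes by a factor $e^{o(d)}$. By (5), the total exposure at $v$ is $w_vd+o(d)$ under either label. The prior changes by a constant factor. Hence $v$ is $e^{-\epsilon d}$-flippable.

By Markov's inequality, whp this holds for most candidates satisfying $\mathcal A_v$, and thus for at least $ne^{-(I+2\epsilon)d}$ vertices. Lemma 5 with $j=\lceil ne^{-(I+4\epsilon)d}\rceil$ proves the claim, as $\epsilon$ is arbitrary. ∎

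*Proof of Theorems 1(iii) and 2(ii).* By Proposition 1 or Lemma 6, the observed graph has $O(n)$ edges in expectation. By Lemma 1(b), its expected total exposure is also $O(n)$. Fix $\delta>0$. With probability at least $1-\delta$, half of the vertices have degree and total exposure $O(1/\delta)$. Changing one label changes each intensity by a bounded factor, so these vertices are $e^{-O(1/\delta)}$-flippable. Apply Lemma 5 with $j$ a sufficiently small multiple of $n$. ∎

### B.3 Proof of Theorem 2(iii)

**Overview of the proof.** Let $\mathcal T$ be the shortest-path tree of $r_1$. We compare the model with one in which the graph is generated first and the labels are then propagated along $\mathcal T$. The likelihood ratio is $e^{o(n)}$, whereas beating the trivial guess in the second model is exponentially unlikely.

**(i) The ball around $r_1$ is balanced.** In this proof, $W_a(t)$ is the weight of that ball in block $a$, and $W=\sum_aW_a$. We show that whp $\sup_t|W_a-\pi_aW|=o(n)$. Put
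$$g_b(t)=\frac1\ell\int_0^t\sum_aK_{ab}W_a,\qquad\psi(g)=\frac1\ell\sum_uw_u(1-e^{-gw_u}).$$
The function $\psi$ is concave and increasing, with $1-e^{-g}\le\psi(g)\le1$. By uniform integrability, $\psi(g)\to0$ as $g\to0$, uniformly in $n$.

As in Sellke's construction [19], let each $u\ne r_1$ join when its integrated joining rate reaches an independent $\mathrm{Exp}(1)$ threshold. This integrated rate is $(1+o(1))w_ug_{z_u}(t)$. The function $1-e^{-gw}$ is a positive mixture of the functions $\min(w,x)$, so (4) applies to it. Chebyshev's inequality and monotonicity in $g$ then give whp, uniformly in $t$,
$$W_a/\ell=\pi_a\psi(g_a)+o(1),\qquad g_b'=\sum_aP_{ba}\psi(g_a)+o(1).$$

Let $x=\max_bg_b$ and $y=\min_bg_b$, so that $x/y\le K_{\max}/K_{\min}$. Fix $\delta>0$. Once $y\ge\delta$, we have almost everywhere
$$y'\ge(1-o(1))\psi(y),\qquad x'\le(1+o(1))\big[(1-P_{\min})\psi(x)+P_{\min}\psi(y)\big].$$
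Since $\psi(x)\le(x/y)\psi(y)$, it follows that
$$\frac{d\log x}{d\log y}\le1-P_{\min}(1-y/x)+o(1).$$
Given $\epsilon>0$, the ratio $x/y$ is thus at most $1+\epsilon$ from the time when $y=\kappa\delta$ onward, where $\kappa$ depends on $\epsilon$ but not on $\delta$. Before that time, $\psi(x)\le\epsilon$ if $\delta$ is small. Hence $\psi(x)-\psi(y)\le\epsilon$ at all times, which proves the claim.

**(ii) The likelihood ratio.** Under $\tilde{\mathbb P}$, generate $H_s$ from the intensities $w_uw_v/\ell$. Then draw $z_{r_1}$ from $\pi$ and propagate the labels along $\mathcal T$ with transition matrix $P$. A labeling has conditional probability $\prod_u\pi_{z_u}\prod_{uv\in\mathcal T}K_{z_uz_v}$.

By Lemmas 6 and 1(b), whp the number of edges and the total exposure of $H_s$ exceed those of $\mathcal T$ by $o(n)$. The total exposure of $\mathcal T$ has mean $n-1$. By Lemma 1(a) and (3), the two joint laws of the labels, the roots and $H_s$ satisfy, whp under $\mathbb P$,
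$$
\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=o(n)+\sum_{u<v}\frac{w_uw_v}{\ell}(1-K_{z_uz_v})\,|C(u,r_1)-C(v,r_1)|=o(n)+\int_0^\infty\sum_{a,b}\frac{(1-K_{ab})W_aU_b}{\ell}\,dt,
$$
where $U_b(t)$ is the weight of block $b$ outside the ball.

The integrand is uniformly $o(n)$, by (i) and $\sum_a\pi_a(1-K_{ab})=0$. Its absolute value is also at most a constant times the jump rate of the ball. The period in which $\epsilon n\le W\le\ell-\epsilon n$ has expected length $O(1/\epsilon)$, because the jump rate is then at least of order $\epsilon n$. This period contributes $o(n)$ whp. The remaining periods contain $O(\epsilon n)$ jumps, and so contribute $O(\epsilon n)$ in expected absolute value. As $\epsilon$ is arbitrary, $d\mathbb P/d\tilde{\mathbb P}\le e^{o(n)}$ whp under $\mathbb P$.

**(iii) Small sets have few descendants.** For every $\epsilon>0$, there is $\delta>0$ such that, with $\mathbb P$-probability at least $1-\epsilon$, any $\delta n$ vertices have at most $\epsilon n$ children in $\mathcal T$.

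To see this, discard the first $\epsilon n/3$ vertices reached, and let $\chi_x$ count the remaining children of $x$. By Lemma 1(c), given the distances, $\chi_x$ is a sum of independent indicators with total mean $O(w_x/\epsilon)$. Bound its first moment when $w_x$ is large and its second moment otherwise. Uniform integrability then gives $\mathbb E\sum_x\chi_x1\{\chi_x>\kappa\}\le\epsilon^2n/3$ for a large constant $\kappa$. Markov's inequality proves the claim with $\delta=\epsilon/(3\kappa)$.

Choose $j$ such that all entries of $P^j$ are at most $\pi_{\max}+\epsilon$. Call a vertex *heavy* if it is $r_1$ or has more than $A$ descendants within $j$ generations. There are at most $1+jn/A$ heavy vertices. Call $v$ *regular* if neither $v$ nor any of its first $j$ ancestors is heavy. Apply the claim $j$ times. For large $A$, with probability at least $1-\epsilon$, all but $\epsilon n$ vertices are regular.

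**(iv) Conclusion.** Work under $\tilde{\mathbb P}$, and condition on an observation with this property and on the estimate $\hat z$. Let $f_v(a)=1\{a=\hat z_v\}$, and let $v_i$ be the $i$-th ancestor of $v$, with $v_0=v$. For regular $v$,
$$f_v(z_v)=P^jf_v(z_{v_j})+\sum_{i<j}\big[P^if_v(z_{v_i})-P^{i+1}f_v(z_{v_{i+1}})\big].$$
Sum over the regular vertices, group the brackets by the vertex $v_i$, and reveal the labels from the root outward. The groups are martingale differences bounded by $A+1$. By Azuma's inequality, $\hat z$ agrees with $z$ on more than $(\pi_{\max}+3\epsilon)n$ vertices with probability at most $\exp(-\epsilon^2n/(2(A+1)^2))$.

A union bound over the $k!$ permutations, together with (ii) and (iii), gives
$$\mathbb P\big(\mathrm{loss}(z,\hat z)<1-\pi_{\max}-3\epsilon\big)\le\epsilon+o(1).$$
As $\epsilon$ is arbitrary, the proof is complete. ∎

### B.4 Additional Lemmas

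**Lemma 4.** *Suppose that $d=d_n(s)\to\infty$, and let $D=(1-\epsilon)d$ with $\epsilon>0$ fixed. Whp every vertex $u$ outside a set of weight $o(n)$ has a root $r$ with $C(u,r)\le R_r-D$.*

*Proof.* We use $\omega$, $N$ and $\sigma_u$ from Lemma 3. By a union bound over at most $4^n$ pairs of sets, whp any two disjoint sets of at least $n\omega^{-1/3}$ vertices are joined by an edge of cost at most $\omega$. The functions $u\mapsto\sigma_u$ and $u\mapsto R_u$ are $1$-Lipschitz for the metric $C$. Hence, at all but $o(n)$ vertices, both lie within $\omega$ of their medians $\bar\sigma$ and $\bar R$. Call these vertices *typical*. Applying Lemmas 3 and 2(c) to a uniform pair shows that whp
$$\bar R\ge2\bar\sigma+d-o(d).$$

Draw another uniform vertex $r_0$. Call distinct indices $i,j\in\{0,\dots,s\}$ *linked* if $C(r_i,r_j)\le\sigma_{r_i}+\sigma_{r_j}+1$. Fix a set $J$ of at least $s/\sqrt\omega$ indices, and reveal the balls of $N$ vertices around the $r_i$ with $i\in J$.

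If two of these balls intersect, their indices are linked. Otherwise, each cost between two balls is conditioned only to exceed the larger remaining radius at its endpoints. It exceeds that radius by at most $1$, and so creates a link, with probability $\gtrsim1/n$, independently over pairs. Since $|J|^2N^2/n\ge\omega s$, the set $J$ contains no link with probability at most $e^{-\kappa\omega s}$, for a constant $\kappa>0$. By a union bound over $2^{s+1}$ sets, whp every such $J$ contains a link.

Thus whp fewer than $s/\sqrt\omega$ typical indices have no link to another typical index. By exchangeability, whp $r_0$ is typical and linked to a typical root $r$. In that case
$$C(r_0,r)\le2\bar\sigma+2\omega+1\le R_r-D.$$
The expected number of exceptional vertices is therefore $o(n)$. By uniform integrability, their weight is $o(n)$ whp. ∎

**Lemma 5.** *Suppose that, with probability at least $1-\delta$, at least $J$ vertices are $\beta$-flippable. For every estimator and every integer $1\le j<J$,*
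$$\mathbb P\big(n\,\mathrm{loss}(z,\hat z)<j\big)\le\delta+\frac{k!\,j}{\beta(J-j)}.$$

*Proof.* Condition on the observation and on $\hat z$. Consider a labeling with at least $J$ flippable vertices that differs from $\hat z$ in fewer than $j$ places. It admits at least $J-j$ flips at vertices where it agrees with $\hat z$, and each retains at least a fraction $\beta$ of its posterior probability.

Each resulting labeling differs from $\hat z$ in at most $j$ places. It arises in at most $j$ ways, since undoing the flip resets one of these places to its value in $\hat z$. The labelings considered thus have total posterior probability at most $j/(\beta(J-j))$. Sum over the $k!$ permutations of $\hat z$. ∎

**Lemma 6.** *With $d=d_n(s)$, the expected number of edges of $H_s$ is at most $n+O(n(d+\sqrt d))$.*

*Proof.* The case $s=1$ is trivial. Let $s\ge2$, fix a small $\epsilon\le1/2$ for Lemma 2, and put
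$$x_0=\sqrt{n/s},\qquad A=\max(1/\epsilon,\,d^{-1/2}),\qquad M_1=x_0/A,\qquad M_2=\epsilon\sqrt{ns}.$$
Integrating over $[x_0,\sqrt2x_0]$ in (2) gives $d\gtrsim1/m(x_0)\ge1/x_0$. We have $m(\epsilon x)\ge\epsilon m(x)$, and $m(x)\ge xm(x_0)/x_0$ for $x\le x_0$. Lemma 2(a) therefore yields
$$
\mathbb E[t_v(M_2)-t_v(M_1)]\lesssim A/m(x_0)+d\lesssim Ad.\tag{10}
$$

The out-edges of $v$ lead to those children of $v$, in its own shortest-path tree, whose subtrees contain a root. Let $S$ be the ball around $v$ at time $t_v(M_2)$. Condition on all distances from $v$ and on the tree inside $S$. Follow the ancestors of a uniform vertex until the first visit to $S$. By Lemma 1(c), this visit lies in a given $S_0\subseteq S$ with probability at most
$$|S_0|/n+O(w(S_0)/w(S))\lesssim w(S_0)/M_2.$$

Taking $S_0=\{v\}$ shows that the children outside $S$ contribute $O(sw_v/M_2)=O(w_vd)$ out-edges in expectation. For a child $u\in S$ joined at cost $c$, the part of its subtree in $S$ has weight at most $W'_u(t_v(M_2)-c)$, where $W'_u$ vanishes at negative times. Adding an edge can only decrease $t_v(M_2)$. By the Mecke formula, these children contribute at most
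$$\mathbb E\sum_u\int_0^\infty\min\Big\{1,\ O\Big(\frac s{M_2}\Big)W'_u\big(t_v(M_2)-c\big)\Big\}h_{vu}(c)\,dc.$$
We split the integral according to the value of $c+t'_u(M_1)$.

- *At most $t_v(M_1)$.* The minimum of $c+t'_u(M_1)$ over the actual edges at $v$ is at least $t_v(M_1)$. Given $G-v$, the mass lying below this minimum is an $\mathrm{Exp}(1)$ variable. This range contributes at most $1$.
- *Between $t_v(M_1)$ and $t_v(M_2)$.* By (10), this range contributes $O(w_vAd)$.
- *Above $t_v(M_2)$.* Here $t_v(M_2)-c<t'_u(M_1)$. By Lemma 2(b), this range contributes $O(w_vsM_1/M_2)=O(w_v/A)$.

The expected number of out-edges of $v$ is thus at most $1+O(w_v(d+\sqrt d))$. Summing over $v$ proves the lemma. ∎
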